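\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\fn}{\mathrm{fn}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The Worst-Case Limit of Black-Box Stabilization in False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized False Discovery Rate (FDR) procedures are often stabilized by aggregating many runs. The stability guarantees of the FDR Stabilizer and of derandomized knockoffs depend on unknown gaps between aggregated scores. We determine what can be guaranteed without such gaps by an aggregator that sees only the outputs of independent runs. Suppose that there are $s$ signals among $p\gg s$ features, and that one run has marginal FDR at most $q$ and power at least $\kappa>q$. Put $K=s\{\sqrt{q\kappa/(1-q)}+\sqrt{1-\kappa}\}^2$. Two single runs disagree on at most $2K$ features on average. Consider any aggregator that guarantees power at least $K/(2s)$ and an FDR bounded away from one. We prove that on some base procedure two independent executions of it disagree on at least $K/2-1$ features on average, however many runs it uses. A randomized threshold on the selection frequencies of $M$ runs attains $K/2+O(K/\sqrt M)$. For $q=0.1$ and $\kappa=0.9$ it has marginal FDR at most $0.121$ and power at least $0.879$. For runs of a fixed size, the best guaranteed probability of reproducing a better-than-chance selection set lies between $1/(\lfloor K\rfloor+1)$ and $1/\lfloor K\rfloor$. Both impossibility results come from Brouwer's fixed point theorem.
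\end{abstract}

\section{Introduction}

Two analysts who apply the same method to the same data should reach nearly the same conclusions. This is a minimal form of the stability principle of \cite{yu2013}. It can fail for procedures that control the False Discovery Rate \citep[FDR;][]{bh1995} by means of auxiliary randomness, such as Model-X knockoffs \citep{candes2018} and data splitting \citep{dai2023}. The usual remedy is to repeat the procedure and merge the outputs. \cite{mb2010} and \cite{rwc2023} threshold selection frequencies, and \cite{rb2024} average e-values. The FDR Stabilizer of \cite{scz2025} accepts an arbitrary base procedure, forms a consensus ranking, and cuts it at the average number of discoveries. They show that its output equals a deterministic set with probability exponentially close to one. The exponent, however, involves gaps that the analyst does not know.

We ask how far such a guarantee can be improved. If all we know about the base procedure is its error rate and its power, how much stability can any aggregator promise?

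A small example gives the flavor of the answer. Take $p=10^4$ features and $90$ signals, and let every run select all the signals and $10$ nulls. Two runs differ in at most $20$ features. For every number $M$ of runs, two executions of the FDR Stabilizer based on selection frequencies can differ in $19.98$ features on average (Section~\ref{sec:stab}). Intersecting the runs guarantees at most $5+20/M$. No aggregator guarantees less than $4.5$, even if it may raise the FDR to $0.9$ and lower the power to $0.06$.

Our results are governed by one number,
\[
K=\big(\sqrt V+\sqrt F\big)^2,
\]
where $V$ and $F$ are the expected numbers of false and missed discoveries of a run that just meets the stated marginal FDR and power. First, in sparse problems and under a weak accuracy requirement, every aggregator has worst-case expected disagreement at least $K/2-1$. Aggregation can therefore improve the guarantee of a single run by a factor of at most about four. Second, a simple rule attains $K/2$ as $M$ grows, with an explicit inflation of the errors. We also find the optimal trade-off over a range of small inflations, and a first-order version for the ordinary FDR and the Jaccard index. Third, for runs of a fixed size, the best gap-free version of the reproducibility theorem of \cite{scz2025} holds with probability about $1/K$. Finally, a public seed with $L$ values divides the limit by $L$, until a term of order $K/\sqrt M$ takes over. All of these are worst-case statements about black-box aggregation.

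The closest statistical work is \cite{sm2026}. They bound the stability of feature selection across independent datasets under type I error and power requirements on each individual feature, and they give gap-dependent guarantees for bagging. FDR and average power constrain no individual feature, so featurewise arguments do not give our bounds. \cite{sbw2024} and \cite{ramdas2026} pursue stability by changing the form of the output, to a set of candidates and to a fractional allocation respectively.

The idea that topology obstructs replication comes from learning theory \citep{cmy2023,dixon2023}. \cite{ccmy2024} extended it to weak learners through a local Borsuk--Ulam theorem, and \cite{blondal2025,blondal2026} obtained exact list sizes for several concept classes. \cite{hiy2025} used the Poincar\'e--Miranda theorem to show that accurate learners need shared randomness even for approximate replication. The new features here are the exact constant in terms of error rate and power, and fixed point constructions that deliver this constant for aggregators far less accurate than their input.

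Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:method} describes the optimal rule. The main results are in Section~\ref{sec:theory}. Section~\ref{sec:app} applies the fixed point argument to knockoffs and to the subsampled Benjamini--Hochberg (BH) procedure. Proofs are collected in the Supplementary Material at the end.

\section{Model Settings and Backgrounds}\label{sec:model}

Let $S\subset[p]=\{1,\dots,p\}$ be the set of signals, $s=|S|$, and $N=[p]\setminus S$. For a random set $A$ write $\fp(A)=\E|A\setminus S|$, $\fn(A)=\E|S\setminus A|$ and $FDP(A)=|A\setminus S|/(|A|\vee1)$. The FDR, the marginal FDR and the power are
\[
FDR(A)=\E\,FDP(A),\qquad mFDR(A)=\frac{\fp(A)}{\E|A|},\qquad Power(A)=1-\frac{\fn(A)}{s}.
\]
Throughout, $0/0=0$.

\subsection{Base procedures and aggregators}

An \emph{instance} consists of $S$, a distribution for the data $D$, and the conditional law of one run of the base procedure given $D$. A run returns a selected set $R$ and possibly importance statistics. When we do not specify these statistics, they are the indicators of $R$. Let $\Pi_i=\Prob(i\in R\mid D)$. Fix $0<q<\kappa\le1$ and define
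\[
r=\frac{\kappa s}{1-q},\qquad V=qr,\qquad F=(1-\kappa)s,\qquad K=(\sqrt V+\sqrt F)^2 .
\]
Then $r-V=s-F=\kappa s$. Since $q<\kappa$, we have $VF\le(\kappa s)^2$ and hence $K\le r+s$.

Let $\cC$ be the class of instances with $s$ signals, $mFDR(R)\le q$ and $Power(R)\ge\kappa$. Let $\cC_0\subset\cC$ contain those in which $D$ is constant and $|R|=r$ always. Constant data correspond to an analysis conditional on the observed dataset. On $\cC_0$ the FDR and the marginal FDR of a run coincide, so lower bounds over $\cC_0$ apply under either definition.

An \emph{aggregator} is an algorithm that draws conditionally independent runs, stops almost surely under every run law, and returns a set $\hat S$. It does not see $D$. It may know $(p,s,q,\kappa)$, use private randomness, treat the features asymmetrically, and choose the number of runs adaptively. Let $\hat S'$ be a second execution on the same data with fresh runs and fresh randomness. The \emph{instability} is
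\begin{equation}\label{eq:ins}
\Ins=\E|\hat S\triangle\hat S'|=2\sum_{i=1}^p\E\{y_i(1-y_i)\},\qquad y_i=\Prob(i\in\hat S\mid D).
\end{equation}
This sum of variances also underlies the stability index of \cite{nogueira2018}. The Jaccard distance, one minus the Jaccard index, is $d_J=|\hat S\triangle\hat S'|/|\hat S\cup\hat S'|$.

\subsection{The FDR Stabilizer}\label{sec:stab}

Given runs $R_1,\dots,R_M$, the FDR Stabilizer ranks the features by an aggregated score and returns the top $\lceil M^{-1}\sum_m|R_m|\rceil$. One of its standard scores is the selection frequency $\hat\Pi_i=M^{-1}\sum_m\mathbf 1\{i\in R_m\}$. For this score, Theorem~2 of \cite{scz2025} bounds the conditional probability of missing a deterministic limit set by
\[
2p\exp(-2M\Delta^2)+2\exp(-2M\delta^2/p^2).
\]
Here $\Delta$ measures the gap between expected scores at the cutoff, and $\delta$ is the distance from $\E(|R|\mid D)$ to the integers. \citet[Section~3.3]{rb2024} give a bound of the same type.

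Without a gap the method may gain nothing. Let $\kappa=1$, let $V$ be an integer, and let $R$ be the union of $S$ and a uniformly random $V$-subset of $N$. Break ties in $\hat\Pi$ at random. At most $V$ nulls appear in every run, so the top $r$ features include $S$. By symmetry the others form a uniform $V$-subset of $N$. For every $M$ the output therefore has the law of one run, and $\Ins=2V\{1-V/(p-s)\}$.

\section{Methodology: Square-Root Stabilizer}\label{sec:method}

Consider thresholding the frequencies at a level $t$. For large $M$, a feature with $\Pi_i=t$ is selected with probability near $1/2$ and contributes about $1/2$ to \eqref{eq:ins}. Such a feature costs the base procedure $t$ false discoveries if it is null, and $1-t$ missed discoveries if it is a signal. The budgets thus pay for $V/t+F/(1-t)$ of them. This count is minimized, with value $K$, at
\[
t=\frac{\sqrt V}{\sqrt V+\sqrt F}.
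\]
The logit of $t$ is the average of the logits of $q$ and $\kappa$. So $q<t<\kappa$ when $\kappa<1$, and $t=1$ when $\kappa=1$.

For a hard threshold, Markov's inequality bounds the inflation of false discoveries by $1/t$, as in \cite{rwc2023}. We can do better, because features away from $t$ may be left somewhat random without affecting the worst case. For $t<1$ we select a feature of frequency $u$ with probability
\[
\phi_t(u)=\begin{cases}\frac12-\frac12\sqrt{1-u/t},&u\le t,\\[2pt]
\frac12+\frac12\sqrt{(u-t)/(1-t)},&u\ge t.\end{cases}
\]
This function is designed to satisfy
\begin{equation}\label{eq:phi}
4\phi_t(u)\{1-\phi_t(u)\}=\min\Big\{\frac ut,\frac{1-u}{1-t}\Big\}.
\end{equation}
Random thresholds on averaged outputs are a standard device \citep{ilps2022,hiy2025}. What matters here is the choice of their distribution.

\begin{algorithm}[ht]
\caption{Square-Root Stabilizer}\label{alg}
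\textbf{Input:} the base procedure, the levels $q$ and $\kappa$, the number of runs $M$.
\begin{enumerate}
\item Compute $\hat\Pi_1,\dots,\hat\Pi_p$ from $M$ independent runs.
\item If $\kappa<1$, draw $\tau$ from the distribution function $\phi_t$. If $\kappa=1$, set $\tau=1$.
\end{enumerate}
\textbf{Output:} $\hat S=\{i:\hat\Pi_i\ge\tau\}$.
\end{algorithm}

Define $\rho(t)=\{4\sqrt{1-t}\,(1-\sqrt{1-t})\}^{-1}$ for $0<t\le3/4$, and $\rho(t)=1$ for $t\ge3/4$. For $\kappa<1$ put
\[
\gamma_0=1-\rho(1-t)(1-\kappa),\qquad \alpha_0=\frac{\rho(t)V}{\rho(t)V+\gamma_0s},
\]
and for $\kappa=1$ put $(\alpha_0,\gamma_0)=(q,1)$.

\begin{lem}\label{lem:acc}
If $\kappa<1$, then for every $M$ and every instance, Algorithm~\ref{alg} satisfies
\[
\fp(\hat S)\le\rho(t)\,\fp(R),\qquad \fn(\hat S)\le\rho(1-t)\,\fn(R).
\]
For $\kappa\le1$ with $\gamma_0>0$, it has $mFDR(\hat S)\le\alpha_0$ and $Power(\hat S)\ge\gamma_0$ on $\cC$.
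\end{lem}

For instance, $q=0.1$ and $\kappa=0.9$ give $t=1/2$, $\alpha_0<0.121$ and $\gamma_0>0.879$.

\section{Theoretical Properties}\label{sec:theory}

The lower bounds use two assumptions.

\begin{assumption}\label{ass:1}
The number $r$ is an integer, $K\ge2$, and $p\ge4(r+s)$.
\end{assumption}

\begin{assumption}\label{ass:2}
On every instance in $\cC_0$, the aggregator has $Power(\hat S)\ge\gamma$, and either $FDR(\hat S)\le\alpha$ or $mFDR(\hat S)\le\alpha$.
\end{assumption}

Assumption~\ref{ass:1} is mainly a sparsity condition. Some form of Assumption~\ref{ass:2} is unavoidable, since a constant output is perfectly stable. Its second part is used only through the consequence $\fp(\hat S)\le\alpha p$.

\begin{thm}\label{thm:lower}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:2} hold with $\gamma\ge K/(2s)$ and $\alpha\le1-4(r+s)/p$. Then, whatever the number of runs, some instance in $\cC_0$ has
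\[
\Ins\ge\frac{\lfloor K\rfloor-1}{2}.
\]
\end{thm}

\begin{thm}\label{thm:upper}
On every instance in $\cC$, a single run has $\Ins\le2K$, and Algorithm~\ref{alg} has
\[
\Ins\le\frac K2+\frac{CK}{\sqrt M},
\]
where $C$ depends only on $q$ and $\kappa$.
\end{thm}

The ratio $K/s$ depends only on $q$ and $\kappa$. Combining the two theorems with Lemma~\ref{lem:acc} gives the minimax value.

\begin{cor}\label{cor:minimax}
Fix $q,\kappa,\alpha,\gamma$ with $K/(2s)\le\gamma\le\gamma_0$ and $\alpha_0\le\alpha<1$. Let $s$, $p/s$ and $M$ tend to infinity, with $r$ an integer. Then
\[
\inf\ \sup_{\cC}\ \frac{\Ins}{s}\longrightarrow\frac12\left(\sqrt{\frac{q\kappa}{1-q}}+\sqrt{1-\kappa}\right)^2,
\]
where the infimum is over aggregators that use at most $M$ runs and have $mFDR\le\alpha$ and $Power\ge\gamma$ on $\cC$.
\end{cor}

The limit does not depend on $\alpha$ or $\gamma$. For $q=0.1$ and $\kappa=0.9$ it equals $0.2$, both for $(\alpha,\gamma)=(0.121,0.879)$ and for $(\alpha,\gamma)=(0.99,0.2)$. Beyond the errors of Algorithm~\ref{alg}, giving up accuracy within this range buys no stability. When $\kappa=1$ and $q\le2/3$, the optimum is reached with no loss of FDR or power, and the example of Section~\ref{sec:stab} leaves the FDR Stabilizer asymptotically a factor of four above it.

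\begin{remark}
The hard instance in Theorem~\ref{thm:lower} depends on the aggregator, and so on $M$. There is no conflict with convergence on a fixed instance. In the hard instance no null has a larger selection probability than a signal. For the frequency score it therefore satisfies the ranking condition of \citet[Assumption~1]{scz2025} with both error parameters equal to zero. That condition cannot replace the gaps in their stability theorem.
\end{remark}

The proof of Theorem~\ref{thm:lower} rests on the next lemma. Call a number \emph{fractional} if it lies in $(0,1)$, and define the compact set
\[
\cX_n=\Big\{x\in[0,1]^p:\ \sum_ix_i=r,\ \text{at most $n$ coordinates of $x$ are fractional}\Big\}.
\]

\begin{lem}\label{lem:fix}
Let $k,r\in[p]$, and let $z:\cX_{k+1}\to\mathbb R^p$ be continuous. At some $x\in\cX_{k+1}$, one of the following holds:
\begin{enumerate}
\item[(a)] at least $k$ coordinates of $z(x)$ are zero;
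\item[(b)] $z_i(x)>0$ for every $i$ with $x_i>0$;
\item[(c)] fewer than $r+k$ coordinates of $z(x)$ are positive.
\end{enumerate}
\end{lem}

We apply it with $x$ the selection probabilities of a run and $z_i=1/2-y_i$. Case (a) says that the aggregator decides $k$ features by fair coins. In case (b) it usually discards each feature that the base procedure selects, and in case (c) it selects far too many. Unlike the Poincar\'e--Miranda theorem, the lemma has no boundary condition. This matters because an aggregator with good FDR and power may still omit features that every run selects.

The next result uses the ordinary FDR throughout, together with the Jaccard criterion by which \cite{scz2025} compare methods.

\begin{thm}\label{thm:jaccard}
Let $\lambda=(\sqrt q+\sqrt{1-\kappa})^2$.
\begin{enumerate}
\item Under Assumption~\ref{ass:1}, suppose that an aggregator has $Power\ge1/2$ and $FDR\le\alpha\le1/2-2(r+s)/p$ on $\cC_0$. Then on some instance in $\cC_0$, at least $\lfloor K\rfloor-1$ features are selected with probability exactly $1/2$, and $\E d_J\ge(1-2\alpha)(\lfloor K\rfloor-1)/(2s)$.
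\item Suppose that $\lambda<1$, and let $\hat S=\{i:\hat\Pi_i\ge\sqrt{q/\lambda}\}$. Consider instances with constant data, $FDR(R)\le q$ and $Power(R)\ge\kappa$, with runs of any sizes. Uniformly over them, as $M/\log(2p)\to\infty$,
\[
FDR(\hat S)\le\lambda+o(1),\quad Power(\hat S)\ge1-\lambda-o(1),\quad \E d_J\le\frac{\lambda}{2-\lambda}+o(1).
\]
\end{enumerate}
\end{thm}

We have $K/s\ge\kappa\lambda\ge(1-\lambda)\lambda$. For small $\lambda$, large $s$ and $p/s$, and $\alpha$ just above $\lambda$, the two bounds therefore agree to first order, at $\lambda/2$. For $q=\alpha=0.1$ and $\kappa=0.9$, Part~1 rules out a guaranteed Jaccard index above $0.84+O(1/s)$.

An analyst may not accept the inflation in Lemma~\ref{lem:acc}. Call an aggregator \emph{$\rho$-faithful} if $\fp(\hat S)\le\rho\,\fp(R)$ and $\fn(\hat S)\le\rho\,\fn(R)$ on every instance, with any number of signals.

\begin{thm}\label{thm:frontier}
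Let $q\le1/2$, $0<w\le\sqrt2-1$, $w\ge1-\kappa$, $p\ge s+V/w$ and $\rho=1/(1-w^2)$. Every $\rho$-faithful aggregator satisfies
\[
\sup_{\cC}\Ins\ge\frac{2(V+F)}{(1+w)^2}-1 .
\]
Some $\rho$-faithful aggregator with $M$ runs has $\sup_{\cC}\Ins\le2(V+F)/(1+w)^2+C(V+F)/\sqrt M$, where $C$ is an absolute constant.
\end{thm}

When $V=F$, this curve decreases until it meets $K/2$ at $w=\sqrt2-1$, an inflation of about $21\%$. By Theorem~\ref{thm:lower} it then stays flat for as long as the accuracy conditions of that theorem hold.

We now turn to exact reproduction of the selected set, the subject of Theorem~2 of \cite{scz2025}. On an instance in $\cC_0$, call a fixed set $A$ \emph{informative} if $\E|A\cap R|>r|A|/p$. This means that $A$ overlaps a run more than a uniformly random set of the same size does. A set that is not informative contains at most $F+r|A|/p$ signals.

\begin{thm}\label{thm:exact}
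Suppose that Assumption~\ref{ass:1} holds.
\begin{enumerate}
\item For every aggregator there is an instance in $\cC_0$ on which each informative set is returned with probability at most $1/\lfloor K\rfloor$.
\item For every $\varepsilon>0$ there is an aggregator with a fixed number of runs that, on each instance in $\cC_0$, returns some fixed informative set with probability at least $1/(\lfloor K\rfloor+1)-\varepsilon$.
\end{enumerate}
\end{thm}

Part~1 needs no accuracy assumption. By comparison, in the example of Section~\ref{sec:stab} the FDR Stabilizer returns no set with probability above $1/\binom{p-s}{V}$, whereas about $1/V$ can be guaranteed.

Lastly, let the two executions share a public seed, uniform on $[L]$ and independent of the data and the runs. Then \eqref{eq:ins} holds with $y_i$ conditioned on the seed as well.

\begin{thm}\label{thm:seed}
Consider aggregators with such a seed and at most $M$ runs.
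\begin{enumerate}
\item If Assumptions~\ref{ass:1}--\ref{ass:2} hold with $\Gamma=\gamma-\alpha-4(r+s)/p\ge K/(2s)$, then
\[
\sup_{\cC_0}\Ins\ge\max\left\{\frac{\lfloor K\rfloor-1}{2L},\ \frac{\Gamma^2s}{32(r+s)}\,\frac K{\sqrt M}\right\}.
\]
\item Let $q\le a<b<1$. On seed $\ell$, threshold the frequencies at $a+(\ell-\frac12)(b-a)/L$. This rule has $\fp(\hat S)\le\fp(R)/a$, $\fn(\hat S)\le\fn(R)/(1-b)$, and
\[
\sup_{\cC}\Ins\le\frac1{2L}\Big(\frac Va+\frac F{1-b}\Big)+\frac{20LK}{M(b-a)^2}.
\]
\end{enumerate}
\end{thm}

Taking $a$ and $b$ near $t$ and $M$ large gives $K/(2L)$. Using only $\min\{L,\lceil\sqrt M\rceil\}$ seed values gives the order $K(1/L+1/\sqrt M)$. Both match Part~1, up to rounding and to constants respectively, whenever the rule meets the accuracy requirement. The rate $M^{-1/2}$ is familiar from \cite{ilps2022} and \cite{hiy2025}. The new part is the constant $K/(2L)$.

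\section{Applications to standard base procedures}\label{sec:app}

The instances that give the exact constant are artificial. Lemma~\ref{lem:fix}, however, applies to any family of run laws indexed by $\cX_{k+1}$ that is continuous in total variation, because the output probabilities $y_i$ are then continuous (Lemma~\ref{lem:cont}). In the two examples below, $k<r$ are arbitrary positive integers, there is no public seed, and $z_i=1/2-y_i$. Each $x\in\cX_{k+1}$ has between $r$ and $r+k$ nonzero coordinates, and all but at most $k+1$ of them equal one.

\medskip
\noindent\textbf{Example 1: Model-X knockoffs on a fixed dataset.}
Use Gaussian knockoffs with a nonsingular conditional covariance and the statistics $W_i=|\mathbf X_i^\top\mathbf Y|-|\tilde{\mathbf X}_i^\top\mathbf Y|$, where $\mathbf X_i$ is column $i$ of the design. Fix $\mathbf X$, an amplitude $B$, and a noise vector $\boldsymbol\epsilon$ outside the span of any $r+k$ columns. Put $\mathbf Y=B\mathbf Xx+\boldsymbol\epsilon$, which is never zero.

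Given the data, $\tilde{\mathbf X}^\top\mathbf Y$ is a nondegenerate Gaussian vector whose parameters are continuous in $x$. Since translation is continuous in $L^1$, the law of $W$ is continuous in total variation. The selected set is a function of $W$. Hence, for every aggregator and however large $B$ is, one of these datasets has one of three properties. Either $k$ features are selected with probability exactly $1/2$, or every signal is selected with probability below $1/2$, or more than $p-r-k$ features are each selected with probability at least $1/2$.

\medskip
\noindent\textbf{Example 2: Subsampled BH, averaged over the data.}
\cite{scz2025} also propose stabilizing by subsampling. Let the data be $n$ independent $N(\mu,I_p)$ vectors. A run applies BH at level $q$ to one-sided $z$-tests on a random subsample of size $m$, so its FDR is at most $q$. Take $\mu=Bx/\sqrt m$. As $B\to\infty$, the power of a run is at least $1-(k+1)/r-o(1)$, uniformly in $x$.

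Fix $B$, $m$ and an aggregator that uses the $z$-scores and selections of $M$ runs. With probability at least $1-2M^2m^2/n$, the $2M$ subsamples of two executions are disjoint. On that event their $z$-score vectors are independent $N(Bx,I_p)$. Apply Lemma~\ref{lem:fix} to this Gaussian family. For some $x$, in the limit $n\to\infty$, either $\Ins\ge k/2$, or the power is below $1/2$, or the FDR is at least $1/2-(r+k)/p$. All three quantities are averaged over the data.

\section{Discussion}

Repeating a randomized FDR procedure does stabilize it on a dataset with well separated scores. Without that separation, accurate black-box aggregation can promise only a constant-factor gain. The constant is set by $(\sqrt V+\sqrt F)^2$, and a public seed is one way to improve on it.

These results do not say that typical datasets are close to the worst case. They also do not cover methods that inspect the data or control the internal randomness of the base procedure. Algorithm~\ref{alg} needs a value of $\kappa$, and its error guarantee for $\kappa<1$ concerns expected counts and the marginal FDR. Two questions remain open: the exact minimax Jaccard distance beyond first order, and the trade-off between the ranges of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:minimax} when $V\ne F$.

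\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

Write $v=\fp(R)$, $f=\fn(R)$ and $\clip{u}=\min\{1,\max\{u,0\}\}$.

\section{Preliminaries}

On $\cC$ we have $f\le F$ and $v\le q(s-f)/(1-q)$. Let $q\le a\le b<1$. The function $q(s-f)/\{(1-q)a\}+f/(1-b)$ is nondecreasing in $f$, so
\begin{equation}\label{eq:budget}
\frac va+\frac f{1-b}\le\frac Va+\frac F{1-b}.
\end{equation}
When $\kappa=1$ we have $f=F=0$ and may also take $b=1$. The choice $a=b=t$ gives
\begin{equation}\label{eq:total}
\sum_i\E\{\Pi_i(1-\Pi_i)\}\le v+f\le\frac vt+\frac f{1-t}\le K .
\end{equation}

\begin{lem}\label{lem:cont}
If the run law depends on $x$ continuously in total variation, then for every aggregator and every $A\subset[p]$, the function $x\mapsto\Prob_x(\hat S=A)$ is continuous.
\end{lem}

\begin{proof}
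The probability of stopping within $m$ runs and returning $A$ is continuous in $x$, and it increases to $\Prob_x(\hat S=A)$. The limit is thus lower semicontinuous. Finitely many lower semicontinuous functions with sum one are all continuous.
\end{proof}

\begin{lem}\label{lem:hard}
Suppose that Assumption~\ref{ass:1} holds. Let $x\in\cX_{\lfloor K\rfloor}$, and let $S$ index $s$ largest coordinates of $x$, with ties broken in any way. Every law on $r$-sets with marginals $x$ forms, together with $S$, an instance in $\cC_0$. Such laws $Q_x$ can be chosen continuously in $x$.
\end{lem}

\begin{proof}
Here $v-f=r-s=V-F$. So either $v\le V$ and $f\le F$, which is the claim, or $v>V$ and $f>F$. In the second case put $u=\max_{i\in N}x_i$. Then $u>0$ because $v>0$, and $u\le\min_{i\in S}x_i<1$ because $f>0$. Each null contributes at most $u$ to $v$, and each signal contributes at most $1-u$ to $f$. Every feature with a positive contribution is fractional. By the Cauchy--Schwarz inequality, the number of fractional coordinates is at least
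\[
\frac vu+\frac f{1-u}\ge(\sqrt v+\sqrt f)^2>K,
\]
a contradiction.

For $Q_x$ we use systematic sampling \citep{madow1949}. Let $c_i=x_1+\dots+x_i$ and let $U$ be uniform on $(0,1)$. Select $i$ when $(c_{i-1},c_i]$ meets $U+\mathbb Z$. This gives exactly $r$ features, with marginals $x$. For each $x$ and all but finitely many $U$, the selected set is constant near $x$. Continuity follows by dominated convergence.
\end{proof}

\section{Proofs of Lemma~\ref{lem:fix} and Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
For $u\in\mathbb R^p$, let $m(u)$ be the $k$th smallest of $|u_1|,\dots,|u_p|$. Suppose that (a) never holds. Then $m(z(x))$ is positive and continuous on a compact set. After rescaling $z$, we may assume that $m(z(x))\ge2$ for all $x$.

Define continuous functions of $u\in\mathbb R^p$ by
\begin{align*}
a_i&=\clip{u_i},&\theta&=p\max\Big\{\clip{2-m(u)},\ \big\langle r+1-\textstyle\sum_ja_j\big\rangle\Big\},\\
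b_i&=\max\{a_i,\clip{\theta-i+1}\},&\xi_i&=\min\Big\{b_i,\ \big(r-\textstyle\sum_{j<i}b_j\big)_+\Big\}.
\end{align*}
We claim that $\xi(u)\in\cX_{k+1}$ for every $u$. If $\theta=p$, then $b=(1,\dots,1)$. If $\theta<p$, then $m(u)>1$ and $\sum_ja_j>r$. In that case $a$ has at most $k-1$ fractional coordinates, while $(\clip{\theta-i+1})_i$ has at most one. In both cases $b$ has at most $k$ fractional coordinates and sum at least $r$. The vector $\xi$ keeps the first $r$ units of mass of $b$, which creates at most one more fractional coordinate. This proves the claim.

The map $u\mapsto z(\xi(u))$ sends a closed ball containing the image of $z$ into itself. By Brouwer's theorem it has a fixed point $u$. Put $x=\xi(u)$, so that $u=z(x)$ and $m(u)\ge2$. Suppose that (c) fails at $x$. At least $r+k$ coordinates of $u$ are then positive, and at most $k-1$ of them are below $2$. Hence $\sum_ja_j\ge r+1$ and $\theta=0$. It follows that $x_i\le b_i=a_i$ for all $i$, which gives (b).
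\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove a version with a public seed on $[L]$. Let $k=\lfloor K\rfloor-1$, and suppose that for some $j\in[L]$,
\begin{equation}\label{eq:j}
\gamma\ge\frac{j-1}L+\frac K{2Ls},\qquad \alpha\le\frac jL-\frac{4(r+s)}p .
\end{equation}
We show that $\Ins\ge k/(2L)$ on some instance in $\cC_0$. The theorem is the case $L=j=1$.

Assume the contrary. For $x\in\cX_{k+1}$, let $y_{i\ell}(x)$ be the probability that $i\in\hat S$ under $Q_x$ and seed $\ell$, and let $\bar y_i$ be its average over $\ell$. Let $z_i(x)$ be $1/2$ minus the $j$th largest of $y_{i1}(x),\dots,y_{iL}(x)$. By Lemmas~\ref{lem:cont} and~\ref{lem:hard}, $z$ is continuous. Take the point $x$ given by Lemma~\ref{lem:fix}. Case (a) would give $k$ pairs with $y_{i\ell}=1/2$, and so $\Ins\ge k/(2L)$. Thus (b) or (c) holds.

Let $d_i=L^{-1}|\{\ell:y_{i\ell}\ge1/2\}|$. Since $\min(y,1-y)\le2y(1-y)$,
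\[
\sum_i|\bar y_i-d_i|\le\Ins<\frac K{2L}.
\]
Let $P=\{i:z_i(x)>0\}$. Then $d_i\le(j-1)/L$ on $P$, and $d_i\ge j/L$ off $P$.

Suppose that $|P|\ge r+s+k$. Then (b) holds, so $P$ contains the support of $x$, and the set $S$ in Lemma~\ref{lem:hard} can be chosen inside $P$. On that instance the power is less than $(j-1)/L+K/(2Ls)\le\gamma$.

Suppose instead that $|P|<r+s+k$. For any choice of $S$, more than $p-r-2s-k$ nulls lie outside $P$. Using $k<K\le r+s$,
\[
\fp(\hat S)>\frac jL\,p-(r+2s+k)-\frac K2\ge\frac jL\,p-4(r+s)\ge\alpha p .
\]
Both cases contradict Assumption~\ref{ass:2}.
\end{proof}

\section{Proofs of Lemma~\ref{lem:acc} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $\kappa<1$. On $[0,t]$ the function $\phi_t$ is convex and vanishes at zero, so $\phi_t(u)/u$ is largest at $u=t$. For $u=t+(1-t)h^2$ with $h\in[0,1]$,
\[
\frac{\phi_t(u)}u=\frac{1+h}{2\{t+(1-t)h^2\}}.
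\]
The derivative in $h$ has the sign of $1-(1-t)(1+h)^2$. The maximum is therefore at $1+h=\min\{2,(1-t)^{-1/2}\}$, and it equals $\rho(t)$. Thus $\phi_t(u)\le\rho(t)u$. Also $1-\phi_t(u)=\phi_{1-t}(1-u)\le\rho(1-t)(1-u)$. Since $\E(\hat\Pi_i\mid D)=\Pi_i$, summing over $N$ and over $S$ gives the two inequalities.

The power bound follows from $f\le F$. Since $\rho(1-t)\ge1$, the middle expression below is nondecreasing in $f$, and
\[
\frac{\fp(\hat S)}{s-\fn(\hat S)}\le\frac{\rho(t)q}{1-q}\cdot\frac{s-f}{s-\rho(1-t)f}\le\frac{\rho(t)V}{\gamma_0s}.
\]
This is the bound $mFDR(\hat S)\le\alpha_0$. If $\kappa=1$, then $S\subset\hat S\subset R_1$ on $\cC$. The power is one, and neither the FDR nor the marginal FDR exceeds that of a run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound for one run follows from \eqref{eq:ins} and \eqref{eq:total}. For Algorithm~\ref{alg}, condition on $D$ and consider a feature with $\Pi_i=x$ and output probability $y$.

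If $\kappa=1$, then $y=x^M$, and $x^{M-1}-y=x^{M-1}(1-x)\le1/M$. Hence $2y(1-y)=2x\cdot x^{M-1}(1-y)\le x(1/2+2/M)$. Signals contribute nothing and $v\le K$, so $\Ins\le K/2+2K/M$.

If $\kappa<1$, write $\phi=\phi_t$ and $\sigma=t(1-t)$. Then $y=\E\phi(\hat\Pi_i)$ and
\begin{equation}\label{eq:decomp}
y(1-y)=\E\big[\phi(\hat\Pi_i)\{1-\phi(\hat\Pi_i)\}\big]+\mathrm{Var}\,\phi(\hat\Pi_i).
\end{equation}
By \eqref{eq:phi}, the first term is at most $\frac14\min\{x/t,(1-x)/(1-t)\}$. For the second we show that
\begin{equation}\label{eq:var}
\E\{\phi(\hat\Pi_i)-\phi(x)\}^2\le\frac{4x(1-x)}{\sigma^2\sqrt M}.
\end{equation}

If $x\le t/2$, then $|\phi(u)-\phi(x)|\le2|u-x|/t$ for all $u$. For $u\le t$ this follows by rationalizing the difference of square roots, and for $u>t$ the right side is at least one. The left side of \eqref{eq:var} is then at most $4x(1-x)/(Mt^2)$. The case $1-x\le(1-t)/2$ is symmetric.

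In the remaining case $x(1-x)\ge\sigma/4$. We always have $\{\phi(u)-\phi(x)\}^2\le|u-x|/(4\sigma)$. This follows from $|\sqrt a-\sqrt b|^2\le|a-b|$ when $u$ and $x$ are on the same side of $t$, and from the Cauchy--Schwarz inequality otherwise. The left side of \eqref{eq:var} is thus at most
\[
\frac{\sqrt{x(1-x)}}{4\sigma\sqrt M}\le\frac{x(1-x)}{2\sigma^{3/2}\sqrt M}.
\]
This proves \eqref{eq:var}. Summing \eqref{eq:decomp}, averaging over $D$ and using \eqref{eq:total} gives $\Ins\le K/2+8K/(\sigma^2\sqrt M)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:jaccard}}

\emph{Part 1.} Define $k$, $z$, $x$ and $P$ as in Section~\ref{sec:lowerproof}, with $L=j=1$, and suppose that (a) fails at $x$. If $|P|\ge r+s+k$, we can choose $S\subset P$, and the power is below $1/2$. Otherwise $\fp(\hat S)>(p-r-2s-k)/2>\alpha p$. Both are excluded. So there is a set $B$ of $k$ features with $y_i=1/2$.

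Let $H=|(\hat S\triangle\hat S')\cap B|$. By independence, $\E(H\mid\hat S)=\E(H\mid\hat S')=k/2$. The fraction of nulls in $\hat S\cup\hat S'$ is at most $FDP(\hat S)+FDP(\hat S')$, so
\[
s\ge|\hat S\cup\hat S'|\,\{1-FDP(\hat S)-FDP(\hat S')\}.
\]
Hence $d_J\ge H\{1-FDP(\hat S)-FDP(\hat S')\}/s$. Taking expectations gives the claim.

\emph{Part 2.} For small $\eta>0$ put $a=\sqrt{q/\lambda}-\eta$ and $b=\min\{1,\sqrt{q/\lambda}+\eta\}$. Let $A=\{i:\Pi_i\ge b\}$, $B=\{i:\Pi_i\ge a\}$ and $n_0=|B\setminus S|$. By Hoeffding's inequality, $A\subset\hat S\subset B$ with probability at least $1-2pe^{-2M\eta^2}$. We may therefore replace $\hat S$ by $(\hat S\cup A)\cap B$, at a cost of $o(1)$.

Since $FDP(R)\ge|R\cap B\cap N|/(n_0+s)$, we have $q\ge an_0/(n_0+s)$. Also $1-\kappa\ge(1-b)|S\setminus A|/s$, and $S\subset A$ if $\kappa=1$. Therefore
\[
1-\frac{|A\cap S|}{|B\cup S|}=\frac{n_0+|S\setminus A|}{n_0+s}\le\lambda_\eta:=\frac qa+\frac{1-\kappa}{1-b}.
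\]
The left side bounds $FDP(\hat S)$, the fraction of missed signals, and $1-|A|/|B|$. For $H=|\hat S\triangle\hat S'|$ we have $\E H\le(|B|-|A|)/2$ and $d_J\le H/(|A|+H)$. By Jensen's inequality,
\[
\E d_J\le\frac{|B|-|A|}{|B|+|A|}\le\frac{\lambda_\eta}{2-\lambda_\eta}.
\]
Finally, $\lambda_\eta\to\lambda$ as $\eta\to0$. \qed

\section{Proof of Theorem~\ref{thm:frontier}}

\emph{Lower bound.} Fix a run law with constant data. Faithfulness for the signal sets $[p]\setminus\{i\}$ and $\{i\}$ gives
\[
1-\rho(1-\Pi_i)\le y_i\le\rho\,\Pi_i .
\]
Let a run select each of $\lfloor V/w\rfloor$ nulls with probability $w$, each of $\lfloor F/w\rfloor\le s$ signals with probability $1-w$, all other signals, and no other nulls. This instance is in $\cC$. Since $w<1/2$ and $\rho(1-w)=1/(1+w)$, each of the random features has $y_i\in[w/(1+w),1/(1+w)]$. Each contributes at least $2w/(1+w)^2$ to $\Ins$, a number that is at most $1/2$. There are at least $(V+F)/w-2$ of them, which gives the bound.

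\emph{Upper bound.} Draw the threshold in Algorithm~\ref{alg} from the distribution function
\[
\chi(u)=\mathrm{median}\{1-\rho(1-u),\ \phi_{1/2}(u),\ \rho u\}.
\]
It lies between $1-\rho(1-u)$ and $\rho u$, so the rule is $\rho$-faithful. Put $G=2/(1+w)^2\ge1$. For $u\ge1/2$ we have $\phi_{1/2}(u)\ge u$, so $\chi(u)$ is $\phi_{1/2}(u)$ or $\rho u$. In the first case $2\chi(1-\chi)=1-u$. In the second,
\[
G(1-u)-2\chi(1-\chi)=2\Big(\chi-\frac1{1+w}\Big)^2\ge0 .
\]
Since $\chi(1-u)=1-\chi(u)$, we get $2\chi(u)\{1-\chi(u)\}\le G\min(u,1-u)$ for all $u$.

Moreover $|\chi(u)-\chi(x)|\le\max\{|\phi_{1/2}(u)-\phi_{1/2}(x)|,\rho|u-x|\}$. So \eqref{eq:var} holds for $\chi$ with an absolute constant in place of $4/\sigma^2$. The decomposition \eqref{eq:decomp} now gives $\Ins\le(G+C/\sqrt M)(v+f)$. Because $q\le1/2$, we have $v+f\le V+F$ on $\cC$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

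Let $n=\lfloor K\rfloor$ and write $x(A)=\sum_{i\in A}x_i$.

\emph{Part 1.} Fix $\varepsilon>0$. For a probability vector $\nu$ on the subsets of $[p]$, consider the polytope of all $x\in[0,1]^p$ with $\sum_ix_i=r$ and
\[
x(A)\le\frac{r|A|}p+(r+1)\Big\langle\frac{1/n+\varepsilon-\nu_A}{\varepsilon}\Big\rangle\qquad\text{for all }A\subset[p].
\]
It contains the constant vector $r/p$. The constraint for $A$ can be tight only if $\nu_A>1/n$, which holds for at most $n-1$ sets. A vertex has $p$ linearly independent tight constraints, so at least $p-n$ of its coordinates equal zero or one. Every vertex thus lies in $\cX_n$. This count is the one used in rounding arguments such as that of \cite{bf1981}.

We next choose a vertex continuously. Fix a vector $c$ outside the span of any $p-1$ vectors in $\{0,1\}^p$, and minimize $c^\top x$ over the polytope. By complementary slackness, $c$ lies in the span of the normals of the constraints that are tight on the whole optimal face. These normals must span $\mathbb R^p$, so the minimizer $\xi(\nu)$ is unique and is a vertex.

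To check continuity, let $\nu^m\to\nu$. Any subsequence has a further subsequence along which $\xi(\nu^m)$ converges and has a fixed set of tight constraints. The limit is feasible for $\nu$ and makes those constraints tight. The same multipliers certify that it is optimal, so it equals $\xi(\nu)$.

Now send $\nu$ to the law of $\hat S$ under $Q_{\xi(\nu)}$. This is a continuous map of a simplex into itself, so it has a fixed point $\nu$. The point $x^\varepsilon=\xi(\nu)\in\cX_n$ satisfies
\[
\Prob_{x^\varepsilon}(\hat S=A)\ge1/n+\varepsilon\quad\Longrightarrow\quad x^\varepsilon(A)\le r|A|/p .
\]
Let $x$ be a limit point of $x^\varepsilon$ as $\varepsilon\to0$. By Lemma~\ref{lem:cont}, every $A$ with $\Prob_x(\hat S=A)>1/n$ has $\E|A\cap R|=x(A)\le r|A|/p$. By Lemma~\ref{lem:hard}, $Q_x$ belongs to an instance in $\cC_0$.

\emph{Part 2.} Choose $a\in(q,t)$ so close to $t$ that $V/a+F/(1-t)<n+1$. Draw $\tau$ uniformly from $[a,t]$ and return $\{i:\hat\Pi_i\ge\tau\}$. Let $A_\tau=\{i:\Pi_i\ge\tau\}$. By \eqref{eq:budget}, at most $n$ features have $\Pi_i\in[a,t)$. So $A_\tau$ takes at most $n+1$ values, and one of them has probability at least $1/(n+1)$.

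Each $A_\tau$ is nonempty, because some signal has $\Pi_i\ge\kappa\ge t$. It is not all of $[p]$, because some null has $\Pi_i\le V/(p-s)<q$. The mean of $\Pi$ over $A_\tau$ therefore exceeds its overall mean $r/p$, so $A_\tau$ is informative. Finally,
\[
\Prob(\hat S\ne A_\tau)\le\sum_i\frac{\E|\hat\Pi_i-\Pi_i|}{t-a}\le\frac p{2(t-a)\sqrt M},
\]
which is at most $\varepsilon$ for large $M$. \qed

\section{Proof of Theorem~\ref{thm:seed}}

\emph{Part 1.} The integer $j=\lceil L\{\alpha+4(r+s)/p\}\rceil$ lies in $[L]$ and satisfies \eqref{eq:j}. This gives the first term.

For the second, fix an $r$-set $A_0$. If every run equals $A_0$, then $\E|\hat S|\le s+\alpha p$. So some $s$-set $B$ has $\E|\hat S\cap B|\le s(\alpha+s/p)$. Let $g=\lfloor K/2\rfloor\ge K/4$ and $J=\lceil r/g\rceil\le5(r+s)/K$. Let $A_J$ be an $r$-set that contains $B$ or is contained in it. If every run equals $A_J$, Lemma~\ref{lem:hard} allows $S=B$, so $\E|\hat S\cap B|\ge\gamma s$. The changes $\Delta_{i\ell}$ in the output probabilities $y_{i\ell}$ between these two run laws thus average at least $\Gamma$ over $B\times[L]$.

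Join $A_0$ to $A_J$ by $r$-sets $A_1,\dots,A_{J-1}$, swapping at most $g$ features at each step. On step $m$, let a run equal $A_m$ with probability $\sin^2\theta$ and $A_{m-1}$ otherwise, for $\theta\in[0,\pi/2]$. At most $2g\le\lfloor K\rfloor$ marginals are fractional, so each of these laws belongs to an instance in $\cC_0$.

The Fisher information of $M$ runs about $\theta$ is at most $4M$. For $y=y_{i\ell}$, the Cram\'er--Rao inequality gives $|y'|\le2\sqrt{My(1-y)}$. Integrating along the whole path,
\[
\int2y(1-y)\,d\theta\ge\frac1{\sqrt M}\int\sqrt{y(1-y)}\,|y'|\,d\theta\ge\frac{\Delta_{i\ell}^2}{4\sqrt M}.
\]
The last step holds because $\sqrt{y(1-y)}\ge\min(y,1-y)$, whose integral over a subinterval of $[0,1]$ of length $\Delta$ is at least $\Delta^2/4$. Sum over $i\in B$, average over $\ell$, and apply Jensen's inequality. This gives $(\pi J/2)\sup_{\cC_0}\Ins\ge s\Gamma^2/(4\sqrt M)$, and the claim follows from $10\pi<32$.

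\emph{Part 2.} The error bounds follow from Markov's inequality applied to $\hat\Pi_i$ and $1-\hat\Pi_i$. The thresholds $t_\ell$ are the midpoints of $L$ cells of width $h=(b-a)/L$. Consider a feature with $\Pi_i=x$. If $x\in[a,b]$, bound the term $2y_{i\ell}(1-y_{i\ell})$ of one cell containing $x$ by $1/2$. For every other cell, Chebyshev's inequality bounds this term by $2x(1-x)/\{M(t_\ell-x)^2\}$. On each side of $x$ these distances are at least $h/2,3h/2,\dots$, and $\sum_{m\ge1}(m-\frac12)^{-2}<5$. Hence
\[
\frac1L\sum_\ell2y_{i\ell}(1-y_{i\ell})\le\frac{\mathbf 1\{a\le x\le b\}}{2L}+\frac{20Lx(1-x)}{M(b-a)^2}.
\]
The indicator is at most $\min\{x/a,(1-x)/(1-b)\}$. Sum over the features and apply \eqref{eq:budget} and \eqref{eq:total}. \qed

\end{document}
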